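# Exponentially Many Spurious States in Analog Associative Memories at High Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no coding scheme with a finite exponential moment can rid a Hebbian threshold-linear network of spurious attractors at high gain. The network has $N$ fully connected units, its mean activity is held fixed, and it stores $p$ independent patterns. Suppose that the normalized gain exceeds a universal constant and that $K\sqrt{N\log N}\le p\le N/K$, where $K$ depends on the code and the gain. Then, with probability tending to one, the energy has at least $2^p$ disjoint wells whose minima have vanishing overlap with every pattern. With exponential coding, and with sufficiently sparse binary or ternary coding, these states coexist with all $p$ memories.

## I. Introduction

An autoassociative network recalls by relaxation. Hebbian learning digs a well in an energy landscape for each stored pattern, and a partial cue is completed by descending into that well. The same learning rule may also dig wells that correspond to no memory. Can these be removed by a suitable choice of the units and of the statistics of the patterns?

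With binary units, Amit, Gutfreund and Sompolinsky found two kinds of spurious states: mixtures of a few patterns, and spin glass states [1]. The stability of mixtures was later put on a rigorous footing [2,3]. Graded responses were argued to reduce the number of local minima [4]. For threshold-linear units [5], a replica analysis confined spin glass effects to a restricted part of the phase diagram [6].

Roudi and Treves [7] then examined symmetric mixtures in threshold-linear networks. They found stable ones only in a limited region with binary coding, and none with ternary or exponential coding. They suggested that analog units together with a suitable code may eliminate unwanted minima.

Minima have been counted in related landscapes. For Gaussian spherical spin glasses, both mean and typical numbers are known [8]. For sums of nonlinear functions of random projections, as occur here, the Kac–Rice method gives mean numbers for Gaussian data, while typical numbers have been computed with replicas [9,10]. Metastable states uncorrelated with the sources have also been predicted in independent component analysis [11]. These results do not settle our question. A code may be discrete and highly skewed, and its non-Gaussian part is precisely what pulls the network towards the memories.

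Here we prove a lower bound that limits how far the conclusion of [7] can be extended. With the mean activity fixed and the normalized gain above a universal value, **every** code with an exponential moment produces exponentially many spurious attractors in a typical network. This holds at every sufficiently small extensive load, and already for $p$ of order $\sqrt{N\log N}$. The attractors are of spin glass type, so an analysis of finite mixtures does not see them. We know of no earlier rigorous bound of this kind for the model.

The proof uses quiet planting [12], with a hidden direction whose low moments are matched as in [13], and a leave-out argument of the kind used in [14].

## II. Threshold-linear model

A *code* is the law of a variable $\eta\ge0$ with $\mathbb E\eta=\mathbb E\eta^2=a\in(0,1)$ and $\mathbb Ee^{s\eta}<\infty$ for some $s>0$. The activities $\eta_i^\mu$, for $i\le N$ and $\mu\le p$, are drawn independently from it. As in [7], the weights are

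$$J_{ij}=\frac1{Na^2}\sum_{\mu=1}^p(\eta_i^\mu-a)(\eta_j^\mu-a),\qquad i\ne j,\tag{1}$$

and steady states satisfy

$$V_i=g\Big(\sum_{j\neq i}J_{ij}V_j-T_{thr}\Big)_+ .\tag{2}$$

The threshold includes the uniform input that holds the mean activity at $a$. Writing $\langle\cdot\rangle$ for the average over units, the state space is $\Sigma=\{V\ge0:\langle V\rangle=a\}$. Stability always refers to perturbations within the state space.

Put $T_0=(1-a)/a$, $\hat g=gT_0$ and $\alpha=p/N$. Let $x_i\in\mathbb R^p$ have the standardized entries $x_i^\mu=(\eta_i^\mu-a)/\sqrt{a(1-a)}$, and let $m(V)=\langle xV\rangle$ be the vector of overlaps. Equation (2) is the first-order condition on $\Sigma$ for the energy per unit

$$H(V)=\tfrac12\big\langle(1/\hat g+|x|^2/N)V^2\big\rangle-\tfrac12|m(V)|^2 .\tag{3}$$

The term $|x|^2/N$ removes the self-couplings.

A *well* is a relatively open subset of $\Sigma$ in which $H$ goes below its minimum on the boundary. The difference between the two minima is its *depth*. The lowest points of a well are local minima of $H$. No continuous energy-decreasing dynamics started near them can leave the well.

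**Theorem 1.** *There are universal constants $g_0,c>0$, with $c\log g_0\ge4$, such that the following holds. For every code and every $\hat g\ge g_0$ there is a $K$ such that, with probability tending to one as $N\to\infty$, uniformly in*

$$K\sqrt{N\log N}\le p\le N/K,\tag{4}$$

*the energy $H$ has at least $(c\log\hat g)^{p/2}$ disjoint wells. Each has depth at least $\alpha^{3/2}/K$, and its lowest points satisfy $\|m(V)\|_\infty\le K(\log N/N)^{1/4}$.*

We assume (4) throughout. The letter $C$ denotes universal constants. Constants $C_*,c_*$ may depend on the code and the gain, but never on $K$, $N$ or $p$. We write $o(1)$ for a quantity that is uniformly small when $K$ and $N$ are large.

We need one result on random matrices [15, Theorem 2]. Let $p\le N$, and let $x_1,\dots,x_N\in\mathbb R^p$ be independent. Suppose that their one-dimensional marginals have subexponential norm at most $A_0$, and that $\max_i|x_i|=O((Np)^{1/4})$ outside an event of probability $e^{-\sqrt p}$. Then, with probability at least $1-e^{-\sqrt p}$, every unit vector $w$ and every set $R$ of $n$ indices satisfy

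$$\Big(\sum_{i\in R}(x_i\cdot w)^2\Big)^{1/2}\le CA_0\max\{\sqrt n\log(2N/n),\sqrt p\}+6\max_i|x_i| .$$

Both hypotheses hold for independent subexponential entries when $N\le p^2$. Truncating the entries at $C_*\log N$ and applying Bernstein's inequality controls $|x_i|^2$. Hence, with probability tending to one,

$$\max_i\big||x_i|^2-p\big|\le C_*\sqrt{p\log N},\qquad\langle(x\cdot w)^2\rangle\le C_*,\qquad\sum_{i\in R}(x_i\cdot w)^2\le pL^2\tag{5}$$

for all $|w|\le1$ and $|R|\le p$, where $L=C_*\log(1/\alpha)$. In particular, for each such $w$, fewer than $p$ units have $|x_i\cdot w|>L$.

The energy can be studied on the sphere of overlap directions. For a unit vector $u$ and $\tau>0$, write $y=x\cdot u$ and

$$F=\tfrac12\langle(y-\tau)_+^2\rangle,\qquad b=\langle(y-\tau)_+\rangle,\qquad\Lambda=\langle y(y-\tau)_+\rangle=2F+\tau b.\tag{6}$$

If $V\in\Sigma$, $m=m(V)\neq0$ and $u=m/|m|$, then $|m|=\langle(y-\tau)V\rangle+a\tau$. Minimizing a quadratic in each $V_i\ge0$ gives, for any $\Lambda_0>0$,

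$$H_0(V):=\tfrac12\Lambda_0\langle V^2\rangle-\tfrac12|m|^2\ \ge\ |m|^2\Big(\frac12-\frac{F(u,\tau)}{\Lambda_0}\Big)-a\tau|m| .\tag{7}$$

We therefore look for local maxima of $F$ on the sphere.

## III. Glassy solutions and their stability

We perturb the law of the patterns so as to create a maximum of $F$ near a random direction $u_0$. The perturbation is undetectable when $u_0$ is unknown, so such maxima must already be plentiful in the unperturbed network. The main difficulty is to show that the maximum does not slide towards one of the memories.

### A. Parameters

Let $Z$ be a standard Gaussian variable with density $\varphi$, and define $\theta$ by $\mathbb P(Z>\theta)=1/\hat g$. Set

$$\begin{gathered}P_\theta=\varphi(\theta)/\theta,\qquad r=r_0/\theta,\qquad I=[\theta-r,\theta+r],\qquad\lambda=\sqrt{B\alpha/P_\theta},\qquad\gamma=\lambda P_\theta,\\ \delta=\delta_0\sqrt\alpha,\qquad\beta=(\log N/N)^{1/4},\qquad\kappa=3\sqrt{\log p/p}.\end{gathered}\tag{8}$$

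The constants are chosen in this order:

1. A small $r_0\le1/100$, a large $B$, and a large lower bound on $\theta$. All three are universal, and $C$ does not depend on them.
2. Small $\varepsilon$ and $\delta_0$, depending on the code and on $\theta$. The constants $C_*,c_*$ may depend on these only from Sec. III E onwards.
3. A large $K$.

By (4), $\kappa\le3\beta/\sqrt K$ and $\beta\le\sqrt{\alpha/K}$. Thus $\kappa\ll\beta\ll\delta\ll r$.

Call a unit vector $u_*$ *good* if, for some $\tau\in I$:

- **(G1)** $\Lambda(u_*,\tau)=1/\hat g+\alpha$, and $b(u_*,\tau)$ is within a factor 2 of $\mathbb E(Z-\tau)_+$.
- **(G2)** $\|u_*\|_\infty\le4\beta$.
- **(G3)** $F(u,\tau)\le F(u_*,\tau)-\frac\gamma4|u-u_*|^2$ for all unit $u$ with $|u-u_*|\le\delta/4$.

This is a property of $u_*$ and the patterns alone.

### B. Comparison with Gaussian patterns

Let $z$ be a standard Gaussian vector in $\mathbb R^p$.

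**Lemma 2.** *Let $k(x)$ be $1$, $x\cdot w$ or $(x\cdot w)(x\cdot w')$, with $|w|,|w'|\le1$.*

*(a) For unit $u$ and any $\tau$, replacing $x$ by $z$ changes $\mathbb E[k\,1\{x\cdot u>\tau\}]$ by at most $C_*\|u\|_\infty$.*

*(b) Let $\Phi$ be a fixed function, of polynomial growth, of finitely many forms $x\cdot v_l$ with $|v_l|\le1$ and of thresholds $\tau_l\in I$. Suppose it is continuous except on sets $\{x\cdot v_l=\tau_l\}$ with $|v_l|=1$. Then replacing $x$ by $z$ changes $\mathbb E[k\Phi]$ by an amount that tends to zero with $\max_l\|v_l\|_\infty$, uniformly in $p$, the vectors and the thresholds.*

No bound on the coordinates of $w,w'$ is assumed.

*Proof.* By polarization it suffices to treat the positive weights $(e+x\cdot w)^2$, with $e\in\{0,1\}$. Let $\chi$ be the logarithm of the characteristic function of one entry. For $\|v\|_\infty\le c_*$,

$$\mathbb E\big[(e+x\cdot w)^2\exp(ix\cdot v)\big]=\exp\Big(\sum_\mu\chi(v_\mu)\Big)\Big[\Big(e-i\sum_\mu w_\mu\chi'(v_\mu)\Big)^2-\sum_\mu w_\mu^2\chi''(v_\mu)\Big].\tag{9}$$

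Since $\chi''(s)=-1+O(|s|)$, this differs from its Gaussian value by at most $C_*\|v\|_\infty(1+|v|)^4\exp(-|v|^2/4)$.

For (a), take $v=\omega u$ and apply Esseen's smoothing inequality with cutoff $c_*/\|u\|_\infty$. The two weighted laws have equal mass, and the Gaussian one has bounded density.

For (b), take any sequence with $\max_l\|v_l\|_\infty\to0$ along which the thresholds and inner products converge. By (9), the two weighted laws of the forms have the same weak limit, and this limit does not charge the discontinuities. All moments are uniformly bounded, so the expectations have the same limit. Compactness gives uniformity. ∎

### C. Planting a direction

Fix a smooth function $\psi$ supported in $[-1,1]$ with

$$\int\psi(\sigma)\sigma^j\,d\sigma=0\quad(0\le j\le6),\qquad\int_0^1\psi(\sigma)(\sigma-1)\,d\sigma=1 .\tag{10}$$

It exists because $(\sigma-1)1\{\sigma>0\}$ is not a polynomial on $(-1,1)$. Put

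$$t(y)=\psi\big(\theta(y-\theta)\big)\,\varphi(\theta)/\varphi(y).$$

Then $|t(y)|\le C\,1\{|y-\theta|\le1/\theta\}$. Gaussian integration by parts gives $\mathbb Et^{(j)}(Z)=0$ for $0\le j\le6$.

Let $\pi$ be the uniform law on the sphere conditioned on $\|u\|_\infty\le\kappa$, an event whose probability tends to one. Under the *planted law* $\mathbb Q$, we draw $u_0$ from $\pi$. We then draw the $x_i$ independently, with density

$$1+\lambda\big(t(x\cdot u_0)-\mathbb Et(x\cdot u_0)\big)\in[\tfrac12,\tfrac32]$$

relative to their true law. Write $\mathcal L_{u_0}$ for the product of these $N$ densities.

**Lemma 3.** *The total variation distance between the laws of the patterns under $\mathbb P$ and $\mathbb Q$ tends to zero as $N\to\infty$.*

*Proof.* Let $\mathcal L=\int\mathcal L_u\,d\pi$ and $\mathcal C(u,u')=\mathrm{Cov}(t(x\cdot u),t(x\cdot u'))$. Then

$$\mathbb E\mathcal L^2\le\iint\exp\big(pB\,\mathcal C(u,u')/P_\theta\big)\,d\pi\,d\pi ,$$

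and it suffices to show that the upper limit is at most 1. For two uniform directions, $q=u\cdot u'$ has density proportional to $(1-q^2)^{(p-3)/2}$.

*Small overlaps.* We claim that

$$|\mathcal C(u,u')|\le C_*\zeta^3,\qquad\zeta=|q|+\kappa .\tag{11}$$

Let $\phi_1(\omega)$, $\phi_2(\omega')$ and $\phi_{12}(\omega,\omega')$ be the marginal and joint characteristic functions of $x\cdot u$ and $x\cdot u'$. Put $\Omega=1+|\omega|+|\omega'|$. For $\Omega\le c_*/\kappa$ we have $\phi_{12}=\phi_1\phi_2e^Y$, where

$$Y=\sum_\mu\big[\chi(\omega u_\mu+\omega'u'_\mu)-\chi(\omega u_\mu)-\chi(\omega'u'_\mu)\big]=Y_0+O(C_*\kappa^3\Omega^5).$$

Here $Y_0$ is the Taylor polynomial of order four. It has degree at most three in each variable, and its coefficients are at most $C_*\zeta$.

Use $|e^Y-1-Y-Y^2/2|\le|Y|^3\max(1,|e^Y|)$ and the fact that characteristic functions are bounded by 1. This gives

$$\phi_{12}-\phi_1\phi_2=\phi_1\phi_2\,(Y_0+Y_0^2/2)+O(C_*\zeta^3\Omega^{15}).$$

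For $\Omega>c_*/\kappa$ the same estimate is trivial.

Now integrate against $\hat t(\omega)\hat t(\omega')$, which decays rapidly. Each monomial produces a factor $\mathbb Et^{(j)}(x\cdot u)\,\mathbb Et^{(l)}(x\cdot u')$ with $j,l\le6$. By Lemma 2(a), this factor is at most $C_*\kappa^2$ in absolute value. This proves (11).

We have $p\kappa^3\to0$, and $\sqrt p\,q$ is asymptotically Gaussian. For a small enough $q_0=c_*$, dominated convergence therefore shows that $|q|\le q_0$ contributes at most 1 in the limit.

*Large overlaps.* By Lemma 2(b), $\mathcal C(u,u')-\xi(q)\to0$ uniformly, where $\xi$ is the corresponding Gaussian covariance. We claim that

$$B\xi(q)/P_\theta\le-\tfrac14\log(1-q^2).\tag{12}$$

Since $\xi(q)\le\xi(1)\le CP_\theta$, this holds for $|q|\ge q_1$, where $q_1<1$ depends only on $B$.

By Hermite expansion, $\xi$ is a power series with nonnegative coefficients and no terms below degree seven. For $|q|\le q_1$ this gives

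$$\xi(q)\le\frac{q^2}{q_1^2}\,\xi(q_1)\le\frac{q^2}{q_1^2}\,\frac{CP_\theta}{\theta\sqrt{1-q_1^2}} .$$

The last step uses that the support of $t$ has length at most $2/\theta$. So (12) holds once $\theta$ exceeds a universal bound. The contribution of $|q|>q_0$ is then exponentially small in $p$. ∎

### D. The planted landscape

By Lemma 3, (5) also holds with $\mathbb Q$-probability tending to one. We work conditionally on $u_0$, on the set

$$\mathcal Z=\{(u,\tau):|u|=1,\ |u-u_0|\le2r,\ \|u\|_\infty\le2\delta,\ \tau\in I\}.$$

It has diameter at most 1 in the metric $d=\theta(|u-u'|+|\tau-\tau'|)$.

Let $W=\{w:|w|\le1,\ |w\cdot u_0|\le3r\}$ and $s=\theta(x\cdot u-\tau)$. We consider functions $f=k(x)h(s)$ of three kinds, with $w,w'\in W$:

1. $k=1$, and $h(s)=1\{s>0\}$, $s_+$ or $s_+^2$.
2. $k=x\cdot w$, and $h(s)=s_+$.
3. $k=(x\cdot w)(x\cdot w')-w\cdot w'$, and $h(s)=1\{s>0\}$.

Call $f$ *regular* unless it is of the third kind with $\|w'\|_\infty>\varepsilon$. We write $f'$ for the function with the same $k,h$ at another point $(u',\tau')$ of $\mathcal Z$.

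*Gaussian variances.* Write $z=(\theta+\sigma/\theta)u_0+z_\perp$, with $z_\perp\perp u_0$. The density of $\sigma$ is at most $P_\theta e^{-\sigma}$. With $c_u=u\cdot u_0\in[1-2r^2,1]$,

$$s=c_u\sigma+R,\qquad R=\theta z_\perp\cdot u+\theta(\theta c_u-\tau),\qquad z\cdot w=z_\perp\cdot w+O\big(r_0(1+|\sigma|)\big).$$

The variable $R$ is Gaussian and independent of $\sigma$, with mean and standard deviation $O(r_0)$. Since $|c_u-c_{u'}|\le2r|u-u'|$, we also have $\|R-R'\|_2\le Cd$.

Fix $z_\perp$ and put $M=1+|R|+|R'|+|z_\perp\cdot w|+|z_\perp\cdot w'|$. Both $f$ and $f'$ vanish for $\sigma<-2M$. The two step functions disagree on an interval of length at most $CM(d+|R-R'|)$, and the other choices of $h$ are locally Lipschitz. Hence

$$\int f^2e^{-\sigma}d\sigma\le Ce^{CM},\qquad\int(f-f')^2e^{-\sigma}d\sigma\le Ce^{CM}(d+|R-R'|).$$

Averaging over $z_\perp$ gives

$$\mathbb Ef(z)^2\le CP_\theta,\qquad\mathbb E(f(z)-f'(z))^2\le CP_\theta\,d .\tag{13}$$

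*Planted means.* By the definition of $t$,

$$\mathbb E[t(z\cdot u_0)f(z)]=P_\theta\int\psi(\sigma)\,\mathbb E[f\mid\sigma]\,d\sigma .$$

Replacing $h(s)$ by $h(\sigma)$ changes the integral by $O(r_0)$. For the step function, this follows by integrating the Cauchy–Schwarz bound $C\,\mathbb P(|R|\ge|\sigma|/2)^{1/2}$. For the second and third kinds, $\mathbb E[k\mid\sigma]=O(r_0)$ on the support of $\psi$. Lemma 2 now gives

$$\mathbb E_{\mathbb Q}f=\mathbb Ef(z)+\gamma\big(\iota_f+O(r_0)+o(1)\big)+O(C_*\delta).\tag{14}$$

Here $\iota_f=\int\psi h$ for the first kind, and $\iota_f=0$ otherwise. For the second kind with $u=u_0$ and $w\perp u_0$, the term $O(r_0)$ is absent, by independence.

**Lemma 4.** *Let $\nu(f)=\langle f\rangle-\mathbb E_{\mathbb Q}f$. With $\mathbb Q$-probability tending to one, $|\nu(f)|\le C\gamma/\sqrt B$ for all regular $f$. Moreover, $|\nu(f-f')|\le C\gamma/\sqrt B$ whenever $d\le\alpha^{1/4}$, whether or not $f$ is regular.*

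*Proof.* Note that $\gamma/\sqrt B=\sqrt{\alpha P_\theta}$. Both $W$ and $W\cap\{\|w\|_\infty\le\varepsilon\}$ are symmetric convex bodies. Each has a $1/4$-net in its own norm with at most $9^p$ points. By linearity in $w$ and $w'$, we may restrict to these nets at the cost of a factor 2.

Clip each $f$ at $\pm C_*L^2$. By (5) and the exponential tails, this changes $\langle f\rangle$ and $\mathbb E_{\mathbb Q}f$ by at most $C_*\alpha L^2=o(\sqrt\alpha)$. It does not increase $|f|$ or $|f-f'|$.

Take $2^{-j}$-nets $\mathcal Z_j$ of $\mathcal Z$, of size at most $(3\cdot2^j)^{p+1}$, for $0\le j\le J=\lceil\log_2(1/\alpha)\rceil$. Consider all pairs in $\mathcal Z_j\times(\mathcal Z_j\cup\mathcal Z_{j-1})$ at distance at most $3\cdot2^{-j}$. Bernstein's inequality and a union bound give, outside an event of probability $Ce^{-p}$,

$$|\nu(f-f')|\le C\sqrt{\alpha(j+1)v_j}+C_*\alpha(j+1)L^2\tag{15}$$

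for all these pairs, where $v_j$ bounds $\mathbb E_{\mathbb Q}(f-f')^2$. The analogous bound holds for $\nu(f)$ on $\mathcal Z_0$.

There are two estimates for $v_j$. First, the step functions can disagree only if $|x\cdot u-\tau|\le2\sqrt d$ or $|x\cdot(u-u')|>\sqrt d$. Lemma 2(a), Chebyshev's inequality and Cauchy–Schwarz give

$$v_j\le C_*(2^{-j/4}+\delta^{1/2}).$$

For continuous $h$ this bound follows directly from moments. Second, for regular $f$, Lemma 2(b) and (13) give $v_j\le CP_\theta2^{-j}$ up to an error that vanishes as $\varepsilon,\delta\to0$. They bound $\mathbb E_{\mathbb Q}f^2$ in the same way.

Choose $J_0$, depending on the code and $\theta$, so that the first estimate gives

$$\sum_{J_0<j\le J}\sqrt{(j+1)v_j}\le\sqrt{P_\theta}+o(1).$$

Then choose $\varepsilon$ so that $v_j\le CP_\theta2^{-j}$ for $j\le J_0$ and regular $f$. Summing (15) along chains proves the first assertion on $\mathcal Z_J$. For the second assertion, join the two chains at the level where $2^{-j}\approx\alpha^{1/4}$. The first estimate alone then gives a total of $o(\sqrt\alpha)$.

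It remains to pass from $(u',\tau')\in\mathcal Z_J$ to a point within distance $\alpha$ of it. For continuous $h$, this costs $C_*\alpha$, by (5). For the step function, all but $p$ of the units that change state satisfy $|x\cdot u'-\tau'|\le2L\alpha$. The exceptional units cost $C_*\alpha L^2$. By Lemma 2(a), the function

$$\min(|k|,C_*L^2)\,1\{|x\cdot u'-\tau'|\le2L\alpha\}$$

has mean at most $C_*(\delta+L\alpha)$. By Bernstein's inequality, its empirical average is at most $C_*(\delta+\alpha L^3)$ on all the nets. The change in expectations obeys the same bound. Taking $\delta_0$ small makes all these errors at most $\sqrt{\alpha P_\theta}$. ∎

Let $\nabla F$ denote the gradient on the sphere, and put

$$A=\big\langle1\{y>\tau\}(xx^{\mathsf T}-\mathrm{Id})\big\rangle,\qquad\Gamma=\Lambda-\langle1\{y>\tau\}\rangle .$$

On tangent vectors, the Hessian of $F$ is $A-\Gamma\,\mathrm{Id}$.

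**Lemma 5.** *With $\mathbb Q$-probability tending to one, the following hold throughout $\mathcal Z$, for $|w|,|w'|\le1$.*

*(i) $\Gamma\ge0.9\gamma$. Also, $\Lambda$, $b$ and $F$ are within $C_*\sqrt\alpha$ of their Gaussian means.*

*(ii) $|\nabla F|\le\gamma/10$. At $u_0$, $|\nabla F|\le\gamma r/100$.*

*(iii) $|w\cdot Aw'|\le\gamma/100$ if $\|w'\|_\infty\le\varepsilon$ and $|w\cdot u|,|w'\cdot u|\le\alpha^{1/3}$.*

*(iv) $|w\cdot(A(u,\tau)-A(u',\tau'))w|\le\gamma/100$ if $d\le\alpha^{1/4}$ and $|w\cdot u|,|w\cdot u'|\le\alpha^{1/3}$.*

*Proof.* All the test vectors involved lie in $W$. We combine (14) with Lemma 4, taking $\delta_0$ so small that the error $C_*\delta$ is at most $\gamma/\sqrt B$.

For (i), write $\Gamma=\langle s_+^2/\theta^2+(\tau/\theta)s_+-1\{s>0\}\rangle$. Its Gaussian mean is zero, because $\mathbb EZ(Z-\tau)_+=\mathbb P(Z>\tau)$. By (10),

$$\Gamma=\gamma\big(1+O(r_0+\theta^{-2}+B^{-1/2})\big).$$

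The statements about $\Lambda$, $b$ and $F$ follow directly.

For (ii), we have $w\cdot\nabla F=\theta^{-1}\langle s_+\,x\cdot w\rangle$ for $w\perp u$, and the Gaussian mean is zero. So $|\nabla F|\le C\gamma(r_0+B^{-1/2})/\theta$, and the term $r_0$ is absent at $u_0$.

For (iii) and (iv), the Gaussian mean of $w\cdot Aw'$ is $(w\cdot u)(w'\cdot u)\tau\varphi(\tau)=o(\gamma)$. Both quantities are therefore at most $C\gamma(r_0+B^{-1/2})$.

It remains to choose $r_0$ small, then $B$ large, and then $\theta$ large. ∎

### E. Stability against the growth of an overlap

Part (iii) controls only directions that are spread over many patterns. This restriction is what keeps $B$, and hence $g_0$, independent of the code. Directions concentrated on a few patterns need a separate argument.

**Lemma 6.** *With $\mathbb Q$-probability tending to one, there is a good vector within distance $r$ of $u_0$.*

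*Proof.* On the convex set $D=\{m:|m-u_0|\le r,\ \|m\|_\infty\le\delta\}$, define

$$G_\tau(m)=F(m/|m|,\tau)-\tfrac\gamma2(|m|-1)^2 .$$

Its gradient is Lipschitz. For $m\in D$ and $\tau\in I$, the point $(m/|m|,\tau)$ lies in $\mathcal Z$.

*Step 1: concavity along long segments.* Let $u=m/|m|$, and write a unit direction as $lu+w$ with $w\perp u$. Almost everywhere on a segment in this direction,

$$G_\tau''=|m|^{-2}\big[w\cdot Aw-\Gamma|w|^2-2l\,w\cdot\nabla F\big]-\gamma\big[l^2+(1-|m|^{-1})|w|^2\big].\tag{16}$$

By Lemma 5(i,ii), this is at most $-\gamma/2$ whenever $w\cdot Aw\le\gamma/10$.

Put $\ell=4\delta/\varepsilon$. On a segment in $D$ of length at least $\ell$, we have $\|w\|_\infty\le\varepsilon/2+2\delta\le\varepsilon$. Lemma 5(iii) applies, and so

$$\big(\nabla G_\tau(m')-\nabla G_\tau(m)\big)\cdot(m-m')\ge\tfrac\gamma2|m-m'|^2\tag{17}$$

whenever $m,m'\in D$ and $|m-m'|\ge\ell$.

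Let $m_*$ be any maximizer of $G_\tau$ on $D$. Its first-order condition, (17) and the gradient bound at $u_0$ give

$$|m_*-u_0|\le\max(\ell,r/50)=r/50 .$$

*Step 2: leaving patterns out.* Let $S$ be a nonempty set of at most $n_0=\lceil\varepsilon^{-2}\rceil$ patterns. Let $\tau'$ belong to a grid of mesh $1/N$ in $I$. Choose a maximizer $m^S$ of $G_{\tau'}$ on $D\cap\{m_\mu=0\text{ for }\mu\in S\}$, as a measurable function of $u_0$ and the patterns outside $S$. Put $u^S=m^S/|m^S|$.

We claim that, with probability tending to one, for all $S$ and $\tau'$,

$$|\nabla_SG_{\tau'}(m^S)|\le\gamma\beta,\qquad\|A_{SS}(u^S,\tau')\|\le\gamma/100 .\tag{18}$$

Let $\mathbb Q^S$ be the planted law in which the coordinates of $u_0$ in $S$ are set to zero. Under $\mathbb Q^S$, the patterns in $S$ have their true law and are independent of the others. Condition on the others.

For $\mu\in S$, the gradient component is $|m^S|^{-1}\langle V x^\mu\rangle$, where the numbers $V_i=(x_i\cdot u^S-\tau')_+$ are now fixed. We may assume $\langle V^2\rangle\le C_*$ and $\max_iV_i\le\sqrt{2p}$, since (5) implies both. Bernstein's inequality bounds the probability that the first part of (18) fails by

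$$2n_0\exp\big(-c_*\min(p\beta^2,\sqrt N\beta)\big)\le2n_0N^{-c_*K}$$

for large $N$.

The entries of $A_{SS}$ are averages of independent centered variables. Their moments of order $2j$ are $O(N^{-j})$. So the second part fails with probability $O(p^{-j})$, for every fixed $j$.

To return to $\mathbb Q$, note that

$$\mathbb E_{\mathbb Q^S}\big(d\mathbb Q/d\mathbb Q^S\big)^2\le\exp\big(2N\lambda^2\|t'\|_\infty^2\,n_0\kappa^2\big)\le N^{C_*}.$$

Apply Cauchy–Schwarz and a union bound over at most $N^{n_0+1}$ choices of $(S,\tau')$. For large $K$ and $j$, this proves (18).

*Step 3: comparing maximizers.* Let $\tau'$ be the grid point nearest to $\tau$, and put $\Delta=m_*-m^S$. Since $m^S\in D$, we have $\nabla G_\tau(m_*)\cdot\Delta\ge0$.

Setting the $S$-coordinates of $m_*$ to zero keeps it in $D$, because $r/50+\sqrt{n_0}\,\delta<r$. The first-order condition at $m^S$ and (18) therefore give $\nabla G_{\tau'}(m^S)\cdot\Delta\le\gamma\beta|\Delta|$. Also, (5) gives $|\nabla G_\tau-\nabla G_{\tau'}|\le C_*/N\le\gamma\beta$. Thus

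$$\big(\nabla G_\tau(m^S)-\nabla G_\tau(m_*)\big)\cdot\Delta\le2\gamma\beta|\Delta| .\tag{19}$$

Since $4\beta<\ell$, comparison with (17) shows that $|m_*-m^S|<\ell$ for every $S$.

*Step 4: concavity in all directions.* Let $m\in D$ with $|m-m_*|\le\ell$. Let $u=m/|m|$, and let $w\perp u$ with $|w|\le1$.

Take $S=\{\mu:|w_\mu|>\varepsilon\}$, so that $|S|\le n_0$. Split $w=w_S+w'$, where $w_S$ is the restriction to $S$. Then $\|w'\|_\infty\le\varepsilon$ and

$$|w_S\cdot u|=|w'\cdot u|\le2\sqrt{n_0}\,\delta\le\alpha^{1/3}.$$

If $S$ is nonempty, then $w_S\cdot u^S=0$. By Step 3, the distance from $(u,\tau)$ to $(u^S,\tau')$ is at most $C_*\sqrt\alpha\le\alpha^{1/4}$. So (18) and Lemma 5(iv) give $|w_S\cdot Aw_S|\le2\gamma/100$. By Lemma 5(iii), the remaining terms of $w\cdot Aw$ total at most $3\gamma/100$.

Hence $G_\tau''\le-\gamma/2$ in every direction on $D\cap\{|m-m_*|\le\ell\}$, and (17) holds there too.

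*Step 5: conclusion.* Inequality (19) now improves to $|m_*-m^S|\le4\beta$. Taking $S=\{\mu\}$ gives $\|m_*\|_\infty\le4\beta$.

The ball of radius $\delta/4$ about $m_*$ therefore lies in $D$. In particular $\nabla G_\tau(m_*)=0$, and the radial component of this equation gives $|m_*|=1$. Thus $u_*=m_*$ satisfies (G2), and Step 4 gives (G3).

A second maximizer would violate (17), by Step 1 or Step 4. So $u_*$ is unique, and hence continuous in $\tau$. By Lemma 5(i),

$$\Lambda(u_*(\tau),\tau)=\mathbb P(Z>\tau)+O(C_*\sqrt\alpha).$$

This exceeds $1/\hat g+\alpha$ at $\tau=\theta-r$ and falls below it at $\tau=\theta+r$. An intermediate value of $\tau$ gives (G1). ∎

### F. Counting the wells

*Proof of Theorem 1.* Let $\mathcal N$ be the largest size of a set of good vectors with pairwise distances greater than $r$.

Suppose that $\mathcal N\le n$ and that the event of Lemma 6 occurs. Then $u_0$ lies in a union of at most $n$ caps of radius $2r$, determined by the patterns. This union has $\pi$-measure at most $2n(2r)^{p-1}$. Also, $\mathbb E\mathcal L_u^2\le e^{CBp}$ on the support of $\pi$. By Cauchy–Schwarz under $\mathbb P\otimes\pi$, the $\mathbb Q$-probability of this situation is at most

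$$\big(2n(2r_0/\theta)^{p-1}e^{CBp}\big)^{1/2}.$$

This tends to zero for $n=(c\theta^2)^{p/2}$, with $c$ a small universal constant. For large $\hat g$ we have $\theta^2\ge\log\hat g$. Lemmas 6 and 3 then show that, under the true law, $\mathcal N\ge(c\log\hat g)^{p/2}$ with probability tending to one.

Now assume (5), and let $u_*$ be good, with associated $\tau$, $b$ and $\Lambda$. Put

$$V_*=(a/b)(x\cdot u_*-\tau)_+,\qquad\rho=a\Lambda/b,\qquad U=\{V\in\Sigma:|m(V)-\rho u_*|<\rho\delta/8\}.$$

By (G3), $u_*$ is stationary on the sphere, so $m(V_*)=\rho u_*$. Take $\Lambda_0=\Lambda$ in (7). Equality holds at $V_*$. Using $2F(u_*,\tau)=\Lambda-\tau b$, we obtain on the closure of $U$

$$H_0(V)-H_0(V_*)\ge\frac{\tau b}{2\Lambda}(|m|-\rho)^2+\frac{|m|^2}\Lambda\big(F(u_*,\tau)-F(u,\tau)\big)\ge c_*\sqrt\alpha\,|m-\rho u_*|^2 .\tag{20}$$

The last step uses (G3), which applies because $|u-u_*|\le\delta/4$.

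By (5) and (G1), $|H-H_0|\le C_*\sqrt\alpha\,\beta^2\langle V^2\rangle$. On the closure of $U$, any $V$ with $H(V)\le H(V_*)+1$ has $\langle V^2\rangle\le C_*$, by (3). For such $V$,

$$H(V)-H(V_*)\ge\sqrt\alpha\,\big(c_*|m-\rho u_*|^2-C_*\beta^2\big).$$

Since $\delta/\beta\ge\delta_0\sqrt K$, the set $U$ is a well of depth at least $c_*\alpha^{3/2}$. Its lowest points satisfy $|m-\rho u_*|\le C_*\beta$, and hence $\|m\|_\infty\le C_*\beta$ by (G2).

Good vectors more than $r$ apart give disjoint wells, since $\delta/2<r$. Enlarging $g_0$ and $K$ completes the proof. ∎

## IV. Different coding schemes

The three codes examined in [7] are

$$\begin{aligned}&(1-a)\,\delta(\eta)+a\,\delta(\eta-1),&&\text{binary},\\&(1-\tfrac{4a}3)\,\delta(\eta)+a\,\delta(\eta-\tfrac12)+\tfrac a3\,\delta(\eta-\tfrac32),&&\text{ternary},\\&(1-2a)\,\delta(\eta)+4ae^{-2\eta},&&\text{exponential}\ (a\le\tfrac12).\end{aligned}$$

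Theorem 1 applies to all of them with the same $g_0$. We now check that its conditions are compatible with retrieval, by an energy barrier argument in the spirit of [2]. Let $X$ be one standardized entry.

**Proposition 7.** *Suppose that some $\tau>0$ satisfies*

$$\mathbb P(X\ge\tau)<\mathbb E\,X(X-\tau)_+=1/\hat g .\tag{21}$$

*Put $\rho=a/(\hat g\,\mathbb E(X-\tau)_+)$, and let $e_\mu$ be the coordinate vectors. For every small $s_1>0$, if $K$ in (4) is large enough, then with probability tending to one all $p$ sets $\{V\in\Sigma:|m(V)-\rho e_\mu|<s_1\}$ are wells.*

*Proof.* Clip as in Lemma 4, take an $\alpha$-net of the sphere, and apply Hoeffding's inequality. This shows that $F$, $b$ and $\langle(y-\tau)_+x\cdot w\rangle$ are within $o(1)$ of their means, uniformly over all unit $u,w$.

Let $u=\sqrt{1-s^2}\,e_\mu+sw$, with $w\perp e_\mu$ a unit vector and $s>0$. Write $x\cdot u=X+h$, where $X=x^\mu$. Then

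$$(X+h-\tau)_+^2\le(X-\tau)_+^2+2h(X-\tau)_++h^2\big(1\{X>\tau-\sqrt s\}+1\{|h|>\sqrt s\}\big).$$

Independence and the bound $\mathbb Eh^4\le C_*s^4$ give

$$\mathbb EF(u,\tau)-\mathbb EF(e_\mu,\tau)\le-\tfrac{s^2}2\big(1/\hat g-\mathbb P(X>\tau-\sqrt s)\big)+C_*s^3 .$$

By (21), this is at most $-c_*s^2$ for small $s$.

Take $\Lambda_0=1/\hat g$ in (7), so that $H\ge H_0$. As in (20), for $m$ near $\rho e_\mu$,

$$H(V)\ge-a\tau\rho/2+c_*|m-\rho e_\mu|^2-o(1).$$

The state in $\Sigma$ proportional to $(x^\mu-\tau)_+$ has $m=\rho e_\mu+o(1)$ and $H=-a\tau\rho/2+o(1)$. The claim follows. ∎

The expectation in (21) decreases continuously from $\mathbb EX_+^2$ to zero as $\tau$ increases from zero.

For **exponential coding**, $\mathbb EX_+^2=e^{-2a}/(1-a)\ge2/e$. Moreover, for $\tau>0$,

$$\mathbb EX(X-\tau)_+\ge\mathbb E(X-\tau)_+^2=\frac{\mathbb P(X\ge\tau)}{2a(1-a)}\ge2\,\mathbb P(X\ge\tau).$$

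So (21) holds for every $\hat g\ge3$.

For **binary and ternary coding**, $\mathbb P(X\ge\tau)\le4a/3$ and $\mathbb EX_+^2\ge1-a/(1-a)$. So (21) holds whenever $3\le\hat g<3/(4a)$.

At any gain $\hat g\ge\max(3,g_0)$ and in the range (4), the spurious states therefore coexist with all $p$ memories. This holds for exponential coding at every admissible $a$, and for the other two codes when $a<3/(4\hat g)$.

## V. Case of fixed sparseness

The model description in [7] also regulates the second moment of the activity. Let $\Sigma'=\{V\in\Sigma:\langle V^2\rangle=a\}$. On this set the gain only adds a constant to $H$, and the sparseness takes over its role.

**Theorem 8.** *There is a universal $a_0>0$ such that, for every code with $a\le a_0$, the conclusion of Theorem 1 holds on $\Sigma'$, with $\log(1/a)$ in place of $\log\hat g$ and with $K$ depending only on the code.*

*Proof.* Let $M_j(\tau)=\mathbb E[(Z-\tau)^j1\{Z>\tau\}]$. The ratio $M_1^2/M_2$ has logarithmic derivative $2(M_1^2-M_0M_2)/(M_1M_2)<0$, and is asymptotic to $M_0/2$ as $\tau\to\infty$. Define $\theta$ by setting this ratio equal to $a$. For small $a$, we have $\theta^2\ge\log(1/a)$.

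In the last step of Lemma 6, use Lemma 5(i) and the intermediate value theorem to impose $b^2/(2F)=a$ instead of the equation in (G1). The quantity $\Lambda=2F+\tau b$ remains between two positive constants, and now $V_*\in\Sigma'$.

On $\Sigma'$, the function $H-H_0$ with $\Lambda_0=\Lambda$ is constant up to $O(C_*\sqrt\alpha\,\beta^2)$. The counting argument and (20) apply unchanged. ∎

## VI. Conclusion

Whatever a non-binary code does to finite mixtures, it cannot remove the spurious attractors of a fully connected threshold-linear network with regulated activity, once the gain is high or the activity is sparse. For every code with an exponential moment, and throughout the range (4), their number is exponential in $p$. At a fixed small load it is exponential in $N$, and the barriers in total energy are extensive. The same caution applies to the suggestion in [7] that analog variables and coding could smooth the landscapes of optimization problems.

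The result has limits. We have not computed $g_0$ or $a_0$, and the values this proof would give are far from biological ones. We have not shown how often a realistic cue ends in one of these wells, nor treated diluted networks.

Finally, the random curvature of the landscape is of order $\sqrt{p/N}$, while skewness contributes a curvature of order $p^{-1/2}$ at a state spread over all the patterns. The two balance at $p\approx\sqrt N$. This suggests that the lower end of (4) is optimal, up to the logarithm, for skewed continuous codes. We have not proved that converse.
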